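# Minimax Rates for Dense and Sparse Contaminated Mixtures of Neural Experts with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for recovering the experts of a contaminated mixture of experts, in which a frozen pre-trained model is mixed with $k$ trainable prompts. A softmax router activates $K$ prompts per input, every expert has its own unknown noise distribution, and no separation is assumed. Under a transcendence condition on the expert structure, the rate is $n^{-1/(4K)}$ if a prompt can imitate the pre-trained model and $n^{-1/(4K-2)}$ otherwise. This holds for dense routing ($K=k$) with arbitrary weights, and for load-balanced top-$K$ routing with any $k\ge 2K$. The lower bounds hold for known Gaussian noise, so ignorance of the noise costs only a constant factor. The condition covers GELU feed-forward blocks and two-layer tanh networks. For identifiable single neurons with input-free gates, it is necessary and sufficient for root-$n$ estimation of all mixing moments for all $k$. Non-linearity alone is not enough: for quadratic neurons the rate is no faster than $n^{-1/(8k-20)}$.

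## 1 INTRODUCTION

A mixture of experts (MoE) combines several regression functions through a gate (Jacobs et al., 1991). Freezing one expert and training the others, called prompts, gives the *contaminated MoE*, a statistical model of parameter-efficient fine-tuning. Yan et al. (2025a) asked how the structure of the experts affects the difficulty of learning the prompts. They studied one prompt, with Gaussian noise and an input-free gate, and left the removal of each of these three restrictions open. We remove all three at once, and we also allow sparse routing.

**Problem setting.** We observe i.i.d. pairs $(X_i,Y_i)$, $i\in[n]$. The input has an unknown density supported in a closed ball $\mathcal X\subset\mathbb R^d$.

A prompt is a function $h_j=\Psi(u_j)$, where $\Psi:\mathbb R^m\to\mathbb R$ is fixed and $u_j$ belongs to $\mathcal U=\{u(\cdot,\eta):\eta\in\Theta\}$. The *single neuron* of Yan et al. (2025a) is the case $\Psi=\sigma$, $u=a^\top x+b$, with $a\ne0$ throughout $\Theta$. The pre-trained expert is $h_0$. The router uses scores $s(x,\beta)$ with $\beta\in B$, and we write $g_\beta=e^{s(\cdot,\beta)}$. The sets $\Theta$ and $B$ are compact, and the maps $\Psi,u,s,h_0$ are real-analytic on Euclidean spaces.

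The active set $S_G(x)$ consists of $0$ and the $K$ indices $j\in[k]$ with the largest $s(x,\beta_j)+\tau_j$, with ties broken by index. Given $X=x$, expert $j$ is drawn with probability $\pi_j(x)$ and produces the response:
$$
\pi_j(x)=\frac{\mathbf 1\{j\in S_G(x)\}\,\lambda_jg_{\beta_j}(x)}{\sum_{l\in S_G(x)}\lambda_lg_{\beta_l}(x)},\qquad Y=h_j(x)+\varepsilon,\quad \varepsilon\sim F_j. \tag{1}
$$
Here $\lambda_0\ge0$, $\lambda_1,\dots,\lambda_k>0$, and the $\tau_j\in\mathbb R$ are selection biases. The choice $s\equiv0$, $K=k$ gives input-free gates.

The noise laws are unknown and may differ. We require only $\int e^{2R|y|}dF_j\le2$ for a fixed $R\in(0,1/10]$. They need not be centered or have densities. The parameter $G$ collects all $\lambda_j,\beta_j,\tau_j,\eta_j,F_j$, and $\Xi$ is the set of such parameters.

There are two regimes, each with its own exponent $q$.

- *Homogeneous* ($q=2K$): $h_0=\Psi(u_0)$ for some $u_0\in\mathcal U$.
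- *Heterogeneous* ($q=2K-1$): $h_0-\Psi(u)$ is non-constant for every $u\in\mathcal U$. Then $u_0$ denotes a formal point at a fixed distance, larger than $\operatorname{diam}\mathcal U$, from every element of $\mathcal U$. This regime includes the ordinary MoE, where $\lambda_0=0$.

**Minimum distance estimation.** Since the model has no likelihood, we fit the conditional Laplace transform $m_G(t,x)=\mathbb E_G[e^{tY}\mid X=x]$. A *cell* is a set $\{x\in\mathcal X:S_G(x)=S\}$, for any $G$ and $S$. Let $\mathcal A$ consist of all intersections of two cells and a box. The estimator $\widehat G_n$ minimizes, to within $n^{-1/2}$ and over the class under consideration,
$$
L_n(G)=\int_{|t|\le R}\ \sup_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\mathbf 1_A(X_i)\big(e^{tY_i}-m_G(t,X_i)\big)\Big|\,dt. \tag{2}
$$
Here $dt$ is area measure on $\mathbb C$.

**Related works.** The one-prompt theory was extended to softmax gates by Yan et al. (2025b) and to classification by Yan et al. (2026). For several Gaussian experts, Ho et al. (2022) obtained pointwise rates, using a second-order algebraic independence condition that is a precursor of ours. Zhang and Zhang (2026) solved the polynomial system that governs pointwise rates for linear Gaussian experts.

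For strongly identifiable parametric mixtures without covariates, the minimax rate $n^{-1/(4k-2)}$ is due to Heinrich and Kahn (2018). Our passage from moments to transport distances, and our moment-matching lower bounds, follow their work and that of Wu and Yang (2020).

For top-$K$ routing, Nguyen et al. (2024) gave pointwise rates and Ghosh et al. (2026) gave oracle inequalities. The closest work is Nguyen et al. (2026). They study maximum likelihood recovery through the geometry of expert separation and obtain a separation-free rate for top-1 routing. The insight that sparse routing can ease expert recovery is theirs. Our concern is the exact minimax exponent when there is neither separation nor a specified noise family.

For mixtures of regressions with unknown noise, identifiability and consistency were studied by Hunter and Young (2012), Ma et al. (2021) and Aragam and Yang (2023). Kitamura and Laage (2018) used conditional transforms for identification. We know of no separation-free minimax rates in that setting.

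**Challenges.** Prompts may vanish, merge with the pre-trained model, or merge with each other. Two further difficulties arise.

*(i) Strong identifiability fails.* For every activation $\sigma$, the kernel $e^{\beta^\top x}f(y-\sigma(a^\top x+b))$ is annihilated by $\partial_a-\partial_\beta\partial_b$. The theory of Heinrich and Kahn therefore does not apply.

*(ii) Noise can imitate experts.* At any fixed $x$, a mixture of experts is a single expert with a different noise law. No argument at a fixed input can tell them apart.

**Table 1.** Minimax rates with unknown noise. The first two rows are exact up to constants.

| Experts | Routing | Homogeneous | Heterogeneous | Thm. |
|---|---|---|---|---|
| transcendental | dense | $n^{-1/(4k)}$ | $n^{-1/(4k-2)}$ | 2, 3 |
| transcendental | balanced top-$K$, $k\ge2K$ | $n^{-1/(4K)}$ | $n^{-1/(4K-2)}$ | 4, 5 |
| quadratic, $k\ge 3$ | input-free | $\gtrsim n^{-1/(8k-20)}$ | $\gtrsim n^{-1/(8k-20)}$ | 6 |

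**Contributions.**

*1. Uniform convergence rates.* A condition on the first derivatives of $\Psi$ separates the experts from arbitrary noise, uniformly over all collisions.

*2. Minimax lower bounds.* These match the upper bounds with no logarithmic gap.

*3. The role of expert structure.* For single neurons, the dividing line is whether $\sigma'$ is an algebraic function.

**Organization.** Section 2 states and verifies the condition. Sections 3 and 4 treat transcendental and algebraic experts, and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $[k]=\{1,\dots,k\}$ and use multi-indices $\gamma$. For functions, $\|\cdot\|$ is the supremum norm on $\mathcal X$. For single neurons, $\|u-u'\|$ is equivalent to the Euclidean distance between $(a,b)$ and $(a',b')$. Constants in $\lesssim$ may depend on the model class and the law of $X$, but not on $n$ or $G$.

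## 2 PRELIMINARIES

Let $\mathcal R$ be the complex linear span of the products
$$\partial_\beta^{\alpha}g_\beta\cdot\partial_\beta^{\alpha'}g_{\beta'}\cdot v_1\cdots v_r,\qquad \beta,\beta'\in B,\quad r\ge0,$$
where each $v_i$ is an $\eta$-derivative of positive order of a coordinate of $u$, taken at a point of $\Theta$. For a single neuron, $\mathcal R$ is the space of polynomials if $s\equiv0$. If $s=\beta^\top x$, it consists of exponential polynomials with frequencies in $B+B$.

**Definition 1 (Transcendence).** The experts are *transcendental* if the following hold for all $u,u'\in\mathcal U$.

- **(T1)** If $\Psi(u)-\Psi(u')$ is constant, then $u=u'$.
- **(T2)** A finite sum $\sum_\gamma E_\gamma\,(\nabla\Psi(u))^\gamma$ with $E_\gamma\in\mathcal R$ vanishes identically only if every $E_\gamma$ does.

Condition (T1) is needed for identifiability, because an output bias can be absorbed into the noise.

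**Proposition 1 (Examples).**

(a) For single neurons with $s\equiv0$, (T2) holds if and only if $\sigma'$ is not algebraic over $\mathbb R(z)$.

(b) Let $s=\beta^\top x$, with any compact $B$. Single GELU neurons are transcendental. So are the feed-forward blocks $\sum_{l\le r}c_l\,\mathrm{GELU}(a_l^\top x+b_l)$, with $u=(a_l^\top x+b_l,\,c_l)_{l\le r}$, provided that the $c_l$ are nonzero, the $a_l$ are linearly independent, and no two points of $\Theta$ differ by a relabeling of neurons.

(c) Let $s=\beta^\top x$. Single sigmoid, tanh, SiLU and softplus neurons are transcendental if no two points of $B+B$ differ by a nonzero integer multiple of an admissible slope $a$.

(d) Let $s$ be polynomial, or let $g_\beta=\mathrm{sigmoid}(\beta^\top x)$. The experts $\tanh(u)$ are transcendental if $\mathcal U$ is any compact family of non-constant one-hidden-layer tanh networks of a fixed width.

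The proof is in Appendix D. Next we bound the population version of (2),
$$D(G,G')=\int_{|t|\le R}D_t\,dt,\qquad D_t=\sup_{A\in\mathcal A}\big|\mathbb E[\mathbf 1_A(X)(m_G-m_{G'})(t,X)]\big|.$$

**Theorem 1.** Uniformly over $G$ in the class used in (2), $\mathbb E_G\,D(\widehat G_n,G)\lesssim n^{-1/2}$.

The proof is in Appendix C. All our upper bounds come from deterministic lower bounds on $D$. By the Cauchy–Schwarz inequality, $D$ is at most a constant times the Hellinger distance. These bounds therefore also apply to maximum likelihood in parametric submodels.

## 3 TRANSCENDENTAL EXPERTS

Throughout this section the experts are transcendental. For the lower bounds we also assume that $\Theta$ contains a segment $\{\eta_0+\delta v:0\le\delta\le1\}$ with $\partial_vu(\cdot,\eta_0)\ne0$. In the homogeneous regime we require $u(\cdot,\eta_0)=u_0$.

### 3.1 When routing is dense

The following loss measures the error in the experts and in their gate values together:
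$$\mathcal W(G,G')=\sup_{x\in\mathcal X}W_1\Big(\sum_{j=0}^k\pi_j(x)\delta_{u_j},\ \sum_{j=0}^k\pi_j'(x)\delta_{u_j'}\Big).$$
Here $W_1$ is the Wasserstein distance for the cost $\|u-u'\|$. Let $\mathcal J=\{0,\dots,k\}$ in the homogeneous regime and $\mathcal J=[k]$ otherwise.

**Theorem 2 (Estimation rates).** Let $K=k$. Uniformly over $G\in\Xi$, for every fixed $\gamma$ and every $j\in[k]$,
$$\mathbb E_G\,\mathcal W(\widehat G_n,G)\lesssim n^{-1/(2q)},\tag{3}$$
$$\mathbb E_G\Big\|\sum_{i\in\mathcal J}\big(\widehat\pi_i\widehat u_i^{\,\gamma}-\pi_iu_i^\gamma\big)\Big\|\lesssim n^{-1/2},\tag{4}$$
$$\mathbb E_G\Big[\|\pi_j\|\prod_{i\in\mathcal J\setminus\{j\}}\|u_j-u_i\|\prod_{l=1}^k\|u_j-\widehat u_l\|\Big]\lesssim n^{-1/2}.\tag{5}$$

The proof is in Appendix A.1. Bound (5) shows the effects of vanishing and merging. For one homogeneous prompt it gives an error of order $n^{-1/2}/(\|\pi_1\|\,\|u_1-u_0\|)$, which is the form found by Yan et al. (2025a) for Gaussian noise. For fixed distinct experts, (3) and (5) together give the parametric rate in probability.

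**Theorem 3 (Minimax lower bounds).** Let $K=k$. Even if every $F_j$ is known to be $N(0,1)$,
$$\inf_{\overline G_n}\sup_{G}\mathbb E_G\,\mathcal W(\overline G_n,G)\gtrsim n^{-1/(2q)}.$$

The proof is in Appendix B.1.

### 3.2 When routing is sparse

A prompt that is never selected cannot be recovered. We therefore use the load-balanced class
$$\Xi_\rho=\{G\in\Xi:\mathbb E\,\pi_j(X)\ge\rho\text{ for all }j\in[k]\},\qquad\rho>0.$$
This class is given to the estimator, and it is the only place where the estimator uses the law of $X$. Let $\mathcal H(G,G')$ be the Hausdorff distance between $\{u_0,\dots,u_k\}$ and $\{u_0,u_1',\dots,u_k'\}$.

**Theorem 4 (Estimation rates).** For all $1\le K\le k$,
$$\sup_{G\in\Xi_\rho}\mathbb E_G\,\mathcal H(\widehat G_n,G)\lesssim n^{-1/(2q)}.$$
The same holds with no moment assumption, for noise laws in any tight family, if the integral in (2) is taken over the segment $[0,iR]$ with $R$ small enough.

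**Theorem 5 (Minimax lower bounds).** Let $s=\beta^\top x$, let $B$ contain a neighborhood of $0$, and let $k=K$ or $k\ge2K$. For all small enough $\rho$, even if every $F_j$ is known to be $N(0,1)$,
$$\inf_{\overline G_n}\sup_{G\in\Xi_\rho}\mathbb E_G\,\mathcal H(\overline G_n,G)\gtrsim n^{-1/(2q)}.$$

The proofs are in Appendices A.2 and B.1. For example, eight experts without a frozen model have rate $n^{-1/30}$ under dense routing and $n^{-1/6}$ under top-2 routing.

## 4 ALGEBRAIC EXPERTS

We now take single neurons and input-free gates, and suppose that $\Theta$ has non-empty interior. If $\sigma$ is linear and $k\ge2$, no estimator is consistent: two prompts that differ only in their intercepts form one prompt with a different noise law. A weaker confounding occurs whenever $\sigma'$ is algebraic.

**Theorem 6 (Minimax lower bounds).**

(i) Suppose $\sigma'$ is algebraic over $\mathbb R(z)$. There are $k$, a polynomial $P$ and $c<1/2$ such that the minimax risk for estimating $\sum_{j\in\mathcal J}\pi_jP(a_j,b_j)$ is $\gtrsim n^{-c}$. This holds even for centered Gaussian noises with unknown variances.

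(ii) If $\sigma(z)=z^2$ and $k\ge3$, the minimax risk in $\mathcal W$ is $\gtrsim n^{-1/(8k-20)}$, even for centered noises.

The proof is in Appendix B.2. Combining (i) with (4) and Proposition 1(a) gives an exact criterion. *Under (T1), all mixing moments are uniformly root-$n$ estimable for all $k$ if and only if $\sigma'$ is transcendental.* The inverse hyperbolic sine, which Yan et al. (2025a) exclude in the proof of their Proposition 3, is one of the algebraic cases.

Part (ii) shows that (T2) cannot be replaced by non-linearity in (3), since $8k-20>4k$ for $k\ge6$.

## 5 DISCUSSION

For transcendental experts, the minimax exponent depends only on the number of active prompts and on whether they can imitate the pre-trained model.

**Practical implications.** Under load balancing, enlarging the pool of prompts leaves the exponent unchanged. Activating one more prompt multiplies the worst-case sample size for accuracy $\epsilon$ by order $\epsilon^{-4}$. Using a prompt architecture that cannot imitate the pre-trained model saves a factor of order $\epsilon^{-2}$.

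**Limitations and future directions.** Our constants depend on $d$, $k$ and $\rho$ and are not explicit. We give no efficient algorithm for (2). The lower bound of Theorem 5 uses free selection biases and omits the range $K<k<2K$. We do not treat ReLU experts or the routers excluded in Proposition 1(c), and we do not determine the exact rates for algebraic activations.

# Supplement

## A PROOFS FOR PARAMETER ESTIMATION RATES

Fix $G,G'$ and possible active sets $S,S'$. Rescale $\lambda$ on $S$, and $\lambda'$ on $S'$, to sum to one. The denominators $Z=\sum_{j\in S}\lambda_jg_{\beta_j}$ and $Z'=\sum_{j\in S'}\lambda_j'g_{\beta_j'}$ are then bounded above and away from zero.

Let $I$ be the disjoint union of $S$ and $S'$. Define signed weights on all of $\mathcal X$ by
$$\omega_j=\lambda_jg_{\beta_j}/Z\quad(j\in S),\qquad \omega_j=-\lambda_j'g_{\beta'_j}/Z'\quad(j\in S').$$
From now on we drop the primes on quantities indexed by $I$. With $c_j(t)=\int e^{ty}dF_j$,
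$$m_G-m_{G'}=\sum_{j\in I}c_j(t)\,\omega_je^{th_j}\quad\text{on the joint cell }\{S_G=S,\ S_{G'}=S'\}.\tag{6}$$

Let $I^\circ=I$ in the homogeneous regime. Otherwise let $I^\circ$ be $I$ without the two copies of $0$. In both regimes there are at most $q+1$ distinct functions among the $u_j$, $j\in I^\circ$.

The key estimate treats the noise transforms as arbitrary complex numbers.

**Proposition 2 (Inverse bound).** For every $p>0$ there is a constant $C$ with the following property. For all $G,G',S,S'$ there is a compact set $T\subset[0,R]$, of length at least $3R/4$, such that
$$\max_{|\gamma|\le q}\Big\|\sum_{j\in I^\circ}c_j\omega_ju_j^\gamma\Big\|\le C\sup_{\text{boxes }Q}\Big|\mathbb E\Big[\mathbf 1_{A\cap Q}\sum_{j\in I}c_j\omega_je^{th_j}\Big]\Big|\tag{7}$$
whenever $|t|\in T$, $c\in\mathbb C^I$ and $\mathbb P(X\in A)\ge p$.

We use three lemmas, which are proved in Appendix A.4.

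**Lemma 1 (Analytic families).** Let $f(x,\xi)\in\mathbb C^N$ be real-analytic near $\mathcal X\times\Omega$, where $\Omega$ is compact.

(i) There is an integer $L$ with the following property. If $\xi_n\to\xi\in\Omega$ and $f(\cdot,\xi_n)\ne0$, then a subsequence of $f(\cdot,\xi_n)/\|f(\cdot,\xi_n)\|$ converges uniformly to a linear combination of the $\partial_\xi^\alpha f(\cdot,\xi)$, $|\alpha|\le L$.

(ii) $\sup_{\xi\in\Omega}\mathbb P\big(|f(X,\xi)|<c\|f(\cdot,\xi)\|\big)\to0$ as $c\to0$.

**Lemma 2 (Independence).** Let $u_1^*,\dots,u_r^*\in\mathcal U$ be distinct, and let $\mathcal E\subset\mathcal R$ be a finite-dimensional subspace. For all but finitely many $t$ with $|t|\le R$, the identity
$$E_0e^{th_0}+\sum_{\ell=1}^r\sum_{|\gamma|\le q}E_{\ell\gamma}\,(\partial^\gamma e^{t\Psi})(u_\ell^*)=0\tag{8}$$
with coefficients in $\mathcal E$ forces all coefficients to vanish. The first term is present only in the heterogeneous regime.

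**Lemma 3 (Moments).** Let $\mu$ be a complex measure on at most $q+1$ points of $[-\epsilon,\epsilon]^m$, where $\epsilon\lesssim1$. Put $\mu_i=\max_{|\gamma|=i}|\int v^\gamma d\mu|$ and $\bar\mu=\max_{i\le q}\mu_i$.

(i) For each fixed $i$, $\mu_i\lesssim\bar\mu$. If $2^{q+1}\epsilon\le1$, then $\mu_i\le(2^{q+1}\epsilon)^{i-q}\bar\mu$ for all $i$.

(ii) For any split of the points into non-empty sets $J$ and $J^c$, $|\mu(J)|\operatorname{dist}(J,J^c)^q\lesssim\bar\mu$.

### A.1 Proof of Theorem 2

Suppose that the joint cell in (6) has probability at least $p$, and write $D=D(G,G')$.

The set $T\cap[R/2,R]$ has length at least $R/4$. It therefore contains a radius $r$ for which the average of $D_t$ over $|t|=r$ is $O(D)$. For each $x$, the function $t\mapsto\sum_{I^\circ}c_j(t)\omega_j(x)u_j(x)^\gamma$ is holomorphic, and $c_j(0)=1$. The mean value property, together with (6) and (7), removes the noise:
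$$\Big\|\sum_{j\in I^\circ}\omega_ju_j^\gamma\Big\|\lesssim D\qquad(|\gamma|\le q).\tag{9}$$
By Lemma 3(i), this extends to every fixed $\gamma$.

Split the distinct functions $u_j$, $j\in I^\circ$, into non-empty sets $J$ and $J^c$, and put $\omega_J=\sum_{j:u_j\in J}\omega_j$. Lemma 1(ii) and a union bound give a point $x$ with
$$|u_i(x)-u_j(x)|\gtrsim\|u_i-u_j\|\ \text{ for all }i,j\in I^\circ,\qquad|\omega_J(x)|\gtrsim\|\omega_J\|.\tag{10}$$
Applying Lemma 3(ii) to $\sum_{I^\circ}\omega_j(x)\delta_{u_j(x)}$ yields
$$\|\omega_J\|\operatorname{dist}(J,J^c)^q\lesssim D.\tag{11}$$

Now let $K=k$, so that the joint cell is $\mathcal X$. Take a rooted minimum spanning tree of the distinct $u_j$, $j\in I^\circ$. Deleting an edge cuts off a set $J$ from the root, and that edge has length $\operatorname{dist}(J,J^c)$. Send the signed mass $\omega_J(x)$ across each edge. Since $|\omega_J|\le1$, each edge costs $O(D^{1/q})$ by (11).

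In the heterogeneous regime, send the remaining mass from the root to $u_0$. This mass is $O(D)$ by (9) with $\gamma=0$. As $D$ is bounded, $\mathcal W(G,G')\lesssim D^{1/q}$ in both regimes. Theorem 1 and Jensen's inequality give (3), and (9) gives (4).

For (5), take $x$ as in (10). To each function $w$ subtracted from $u_j$ in (5), associate the affine map $v\mapsto\langle v-w(x),e_w\rangle$, where $e_w$ is a unit vector along $u_j(x)-w(x)$. The product of these $q$ maps vanishes at all atoms other than the $j$th. Its integral against $\sum_{I^\circ}\omega_i(x)\delta_{u_i(x)}$ is thus $\pi_j(x)\prod_w|u_j(x)-w(x)|$, which is $O(D)$ by (9). Since $\pi_j(x)\asymp\|\pi_j\|$, bound (5) follows. ∎

### A.2 Proof of Theorem 4

Let $G,G'\in\Xi_\rho$, and suppose a prompt $u_j$ of $G$ is at distance $\delta>0$ from $\{u_0,u_1',\dots,u_k'\}$. Some joint cell $A$ satisfies $\mathbb E[\pi_j\mathbf 1_A]\ge p:=\rho/\binom kK^2$. For this cell, $\mathbb P(X\in A)\ge p$, and $\omega_j\gtrsim1$ on $\mathcal X$ because $g_\beta\asymp1$.

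Order the at most $q+1$ distinct functions indexed by $I^\circ$ by their distance from $u_j$. These distances start at $0$ and reach at least $\delta$. Hence there is a gap of length at least $\delta/q$ that begins below $\delta$.

Let $J$ be the set of functions before this gap. It contains only prompts of $G$, so $\omega_J\ge\omega_j\gtrsim1$. Moreover $\operatorname{dist}(J,J^c)\ge\delta/q$. Thus (11) gives $\delta^q\lesssim D$. By symmetry $\mathcal H^q\lesssim D$, and Theorem 1 applies.

For a tight family, choose $R$ so that $\operatorname{Re}c_j(ir)\ge1/2$ for $0\le r\le R$. The proof of Theorem 1 is unchanged, since $|e^{irY}|=1$. Choose $r\in T$ with $D_{ir}\lesssim D$, and apply (7) and Lemma 3(ii) to the weights $c_l(ir)\omega_l(x)$, with $x$ as in (10). Their sum over $J$ has real part at least $\omega_j(x)/2$. So again $\delta^q\lesssim D$. ∎

### A.3 Proof of Proposition 2

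**Step 1: localization.** We can write
$$W_j:=ZZ'c_j\omega_j=\sum_{l\in I}w_{jl}\,g_{\beta_j}g_{\beta_l}$$
for a complex matrix $w$. Let $\xi$ collect the $\beta_j$ and the prompt parameters $\eta_j$, $j\in I$. It ranges over a compact set. It therefore suffices to find $T$ and $C$ that work in a neighborhood of each point $\xi^*$.

Let $u_1^*,\dots,u_r^*$ be the distinct values of $u_j$, $j\in I^\circ$, at $\xi^*$. Let $I_1,\dots,I_r$ be the corresponding groups of indices. Define a vector $M$ of functions, with entries
$$M_{\ell\gamma}=\frac1{\gamma!}\sum_{j\in I_\ell}W_j\,(u_j-u_\ell^*)^\gamma,\qquad|\gamma|\le q.$$
In the heterogeneous regime, add the entry $M_0=\sum_{j\notin I^\circ}W_j$. By the binomial formula, the left side of (7) is $O(\|M\|)$.

The vector $M$ is analytic in $(x,w,\xi)$ and linear in $w$. Apply Lemma 1(i) with $\Omega=\{|w|=1\}\times\{\xi^*\}$. The derivatives of $M$ of order at most $L$ at points of $\Omega$ have entries in a single finite-dimensional space $\mathcal E\subset\mathcal R$. Choose a compact $T\subset[0,R]$, of length at least $3R/4$, that avoids the moduli of the exceptional points of Lemma 2 for this space.

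Suppose that no neighborhood and constant work. Then there is a sequence with $\xi_n\to\xi^*$, $|t_n|\in T$ and $\mathbb P(X\in A_n)\ge p$, along which the supremum in (7) is $o(\|M_n\|)$. After rescaling $c$ and passing to a subsequence, we may assume that:

- $|w_n|=1$ and $w_n$ converges;
- $t_n\to t$ with $|t|\in T$;
- $1/(Z_nZ_n')$ converges uniformly to a positive continuous function $\zeta$;
- $M_n/\|M_n\|$ converges uniformly to some $M^*\ne0$ with entries in $\mathcal E$.

**Step 2: expansion.** For fixed $x$ and $\ell$, the points $u_j(x)-u_\ell^*(x)$, $j\in I_\ell$, take at most $q+1$ values. Their size is at most some $\epsilon_n\to0$, uniformly in $x$. The Taylor coefficients of order $i$ of $e^{t_n\Psi}$ at $u_\ell^*(x)$ are bounded by $C_1^{i+1}$, uniformly in $x$ and $n$.

By Lemma 3(i), applied with weights $W_j(x)$, all terms of order above $q$ together contribute $O(\epsilon_n\|M_n\|)$. Therefore
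$$f_n:=\frac1{\|M_n\|}\sum_{j\in I}c_j\omega_je^{t_nh_j}\ \longrightarrow\ f:=\zeta\Gamma\quad\text{uniformly},$$
where $\Gamma$ is the left side of (8) with coefficients $M^*$. By Lemma 2, $\Gamma$ is a nonzero analytic function. Hence $f(X)\ne0$ almost surely.

**Step 3: detection on a box.** Choose $\kappa>0$ with $\mathbb P(|f(X)|\le2\kappa)\le p/2$. Cover $\mathcal X$ by $N$ boxes, on each of which $f$ oscillates by at most $\kappa/2$. For each $n$, one of these boxes $Q$ meets $\{|f|>2\kappa\}$ and has $\mathbb P(X\in A_n\cap Q)\ge p/(2N)$. For large $n$,
$$|\mathbb E[\mathbf 1_{A_n\cap Q}f_n]|\ge\kappa p/(2N).$$
This contradicts the choice of the sequence. ∎

### A.4 Proofs of the lemmas

*Proof of Lemma 1.* We use the factorization argument of Watanabe (2009). Put $V(\xi)=\int_{\mathcal X}|f(x,\xi)|^2dx$. Near a point around which $V$ vanishes identically, there is nothing to prove.

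Near any other point we use Hironaka's theorem, as stated by Atiyah (1970). There is a proper analytic map $\varpi$ from a manifold onto a neighborhood of the point, such that $V\circ\varpi$ is a monomial times a non-vanishing function in suitable coordinates centered at any given point. Since $V\ge0$, the monomial has the form $y^{2\kappa}$. By properness and compactness of $\Omega$, we have $|\kappa|\le L$ at all points above $\Omega$, for some $L$.

Lift a subsequence of $\xi_n$ to a convergent sequence, and center the coordinates at its limit. The power series of $y\mapsto f(\cdot,\varpi(y))$ converges in the supremum norm, and its $L^2$ norm is $\asymp|y^\kappa|$. So the series is divisible by $y^\kappa$, and its coefficient at $y^\kappa$ is nonzero. Dividing by $y^\kappa$ gives uniform convergence to that coefficient. By the chain rule, the coefficient is a combination of derivatives of $f$ of order at most $L$. Passing to a subsequence on which $y^\kappa$ has constant sign proves (i).

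If (ii) failed, then (i) would produce a nonzero analytic function that vanishes with positive probability. This is impossible because $X$ has a density. ∎

*Proof of Lemma 2.* After choosing a basis of $\mathcal E$, identity (8) becomes a linear relation among functions $\phi_1(t,x),\dots,\phi_N(t,x)$. For fixed $x$, each $\phi_i$ lies in the integral domain of exponential polynomials $\sum_\mu p_\mu(t)e^{\mu t}$.

Suppose that the vectors $(\phi_i(\cdot,x))_{i\le N}$, $x\in\mathcal X$, have rank $N$ over the fraction field. Then some $N\times N$ minor is a nonzero entire function of $t$, and the lemma holds away from its zeros.

Otherwise there is a nontrivial relation, valid for all $t$ and $x$, whose coefficients are exponential polynomials in $t$. It has the form
$$\sum_{\ell,\mu}e^{t(h_\ell^*(x)+\mu)}\sum_\gamma E_{\ell\mu\gamma}(t,x)\,P_\gamma(t,u_\ell^*(x))=0,\qquad E_{\ell\mu\gamma}\in\mathcal E[t].$$
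Here $h_\ell^*=\Psi(u_\ell^*)$ and
$$P_\gamma=e^{-t\Psi}\partial^\gamma e^{t\Psi}=t^{|\gamma|}(\nabla\Psi)^\gamma+\text{lower powers of }t.$$
In the heterogeneous regime we include $\ell=0$, with $h_0^*=h_0$ and only $\gamma=0$.

By (T1) and the definition of that regime, the numbers $h_\ell^*(x)+\mu$ are distinct for almost every $x$. So every inner sum vanishes. Take one whose coefficients are not all zero; necessarily $\ell\ge1$. Let $e$ be the largest value of $\deg_tE_{\ell\mu\gamma}+|\gamma|$ in it. The coefficient of $t^e$ is then a nontrivial relation of the kind excluded by (T2). ∎

*Proof of Lemma 3.* Let the points be $v^{(1)},\dots,v^{(q+1)}$, repeated if necessary. Write a monomial of degree $i>q$ as $v^{\gamma'}v_{i_1}\cdots v_{i_{q+1}}$. The polynomial $v^{\gamma'}\prod_l(v_{i_l}-v_{i_l}^{(l)})$ vanishes at every point. Expanding it gives
$$\mu_i\le\sum_{l=1}^{q+1}\binom{q+1}l\epsilon^l\mu_{i-l}.$$
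Both claims in (i) follow by induction.

For (ii), project on a line that preserves all pairwise distances up to a constant factor. A random line does so with positive probability. Let $\delta=\operatorname{dist}(J,J^c)$. Take a smooth function equal to $1$ on the projection of $J$ and to $0$ on that of $J^c$, with $i$th derivative $O(\delta^{-i})$. Its Newton interpolation polynomial at the projected points has degree at most $q$ and coefficients $O(\delta^{-q})$. Integrating this polynomial against $\mu$ gives $\mu(J)$, which proves (ii). ∎

## B PROOFS FOR THE MINIMAX LOWER BOUNDS

**Lemma 4.** Let $G_\delta,G_\delta'$ have conditional densities that are smooth in $\delta$. Suppose that the densities are $\gtrsim e^{-0.6y^2}$ and that each $\delta$-derivative is $O(e^{-0.4y^2})$, uniformly in $x$ and small $\delta$. If $m_{G_\delta}-m_{G_\delta'}=O(\delta^N)$ for each $(t,x)$, then for $\delta=cn^{-1/(2N)}$ with $c$ small, the two laws of the sample are within total variation distance $1/2$.

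*Proof.* At $\delta=0$, the derivatives of order below $N$ of the density difference have zero Laplace transform, so they vanish. The difference is therefore $O(\delta^Ne^{-0.4y^2})$. The $\chi^2$ divergence for one observation is then $O(\delta^{2N})$, and the claim follows by tensorization. ∎

By Le Cam's two-point method, the minimax risk in any pseudometric is then at least a constant times the distance between $G_\delta$ and $G_\delta'$. The density bounds hold in all constructions below, because the means are bounded and the largest Gaussian variance is close to $1$.

### B.1 Proofs of Theorems 3 and 5

First let $k=K$. Take all $\beta_j$ equal and all noises $N(0,1)$. Give the node $u(\cdot,\eta_0+i\delta v)$ the mass $2^{-q}\binom qi$, for $0\le i\le q$. Let $G_\delta$ use the even nodes and $G_\delta'$ the odd nodes. In both, put the remaining mass $1/2$ on the pre-trained expert.

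Each model has exactly $K$ prompts, since node $0$ is the pre-trained expert in the homogeneous regime. We have
$$m_{G_\delta}-m_{G_\delta'}=2^{-q}e^{t^2/2}\sum_{i=0}^q(-1)^i\binom qi e^{t\Psi(u(x,\eta_0+i\delta v))}=O(\delta^q).$$
The nodes are at mutual distances $\gtrsim\delta$, so both $\mathcal W$ and $\mathcal H$ are $\gtrsim\delta$. Lemma 4 proves Theorem 3 and the case $k=K$ of Theorem 5.

Now let $k\ge2K$ and $r=k-2K+1$. Choose $z_1<\dots<z_r$ that split the law of the first input coordinate $x_1$ into $r+1$ equal parts. Use the following selection scores, multiplied by a small constant so that the slopes lie in $B$:

- $0$ for the $K$ prompts above;
- $(r+1)(x_1-z_1)$ for $K-1$ further prompts;
- $\sum_{l\le i}(x_1-z_l)$ for the $i$th of the last $r$ prompts.

On $\{x_1<z_1\}$, exactly the first group is selected. On $\{z_i<x_1<z_{i+1}\}$, with $z_{r+1}=\infty$, the router selects the second group and the $i$th prompt of the third.

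In both models set $\beta_0=0$, and give the pre-trained expert and all added prompts $\lambda_j=1$. Place the added prompts at a fixed element of $\mathcal U$ other than $u(\cdot,\eta_0)$. Scale the $\lambda_j$ of the first group to reproduce the masses above.

The two models now agree on $\{x_1>z_1\}$, and they equal the previous pair on $\{x_1<z_1\}$. All loads are bounded below and $\mathcal H\gtrsim\delta$. Lemma 4 completes the proof. ∎

### B.2 Proof of Theorem 6

Fix an interior point $(a,b)$ of $\Theta$, write $z=a^\top x+b$, and take $\lambda_0=0$.

**(i)** We first find a differential equation satisfied by
$$H(v,w,\nu)=\exp\{t\sigma(z+v+wz)+\nu t^2/2\}.$$
At the point $(0,0,1)$ we have $\partial_w^\alpha\partial_v^{i-\alpha}H=z^\alpha P_iH$, where $P_0=1$ and $P_{i+1}=\partial_zP_i+t\sigma'P_i$.

Let $e_1=1,\dots,e_r$ be a basis over $\mathbb R(z)$ of the field $\mathbb R(z,\sigma')$. This field is closed under differentiation. Choose a nonzero $Q\in\mathbb R[z]$ such that all $Qe_l'$ and $Q\sigma'e_l$ lie in $\sum_j\mathbb R[z]e_j$. The identity
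$$Q^{i+1}P_{i+1}=Q\,\partial_z(Q^iP_i)+(tQ\sigma'-iQ')\,Q^iP_i$$
shows by induction that $Q^iP_i\in\sum_j\mathbb R[t,z]e_j$, with $z$-degrees $O(i)$.

Consequently the $\binom{L+2}2$ functions $Q^Lz^\alpha P_i$, $\alpha\le i\le L$, lie in a space of dimension $O(L)$ over $\mathbb R(t^2)$. For large $L$ they satisfy a linear relation with coefficients in $\mathbb R[t^2]$. After dividing by a power of $t^2$, not all coefficients vanish at $t=0$.

Since $t^2H=2\partial_\nu H$, we obtain a constant-coefficient operator $\Lambda(\partial_v,\partial_w,\partial_\nu)$ with $\Lambda H(0,0,1)=0$ for all $t$ and $z$. It contains a monomial $\partial_v^i\partial_w^j$ with nonzero coefficient. Setting $t=0$ shows that it has no constant term. Let $N$ be its order.

Lagrange interpolation gives a signed measure $\mu_\delta$ on the grid $(0,0,1)+\delta\{0,\dots,N\}^3$, with weights polynomial in $\delta$, such that
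$$\int f\,d\mu_\delta=\delta^N\Lambda f(0,0,1)\quad\text{for all polynomials }f\text{ of degree at most }N.$$
Thus $\mu_\delta$ has total mass zero, and $\int H\,d\mu_\delta=O(\delta^{N+1})$.

For a small fixed $\kappa$, add $\pm\kappa\mu_\delta$ to the uniform law on the grid. This gives two Gaussian models with $k=(N+1)^3$ prompts. Their mixing moments of $v^iw^j$ differ by $\asymp\delta^N$. Both $v$ and $w$ are affine functions of the prompt parameters $((1+w)a,(1+w)b+v)$. Lemma 4 therefore gives the lower bound $n^{-N/(2N+2)}$ for a polynomial moment.

**(ii)** Put $L=2k-5$. We use the experts $(1+i\delta^2)z^2$ for $0\le i\le L$, and $(z+v\delta)^2$ for $v=\pm1,\pm2$. Let $w_{\pm2}=1$ and $w_{\pm1}=-4$, so that $\sum_vw_vv^2=0$. Then
$$e^{-tz^2}\sum_vw_ve^{t(z+v\delta)^2}=\sum_vw_ve^{tv^2\delta^2}\cosh(2tv\delta z)=\sum_{r<L}A_r\,(t\delta^2z^2)^r+O(\delta^{2L}),$$
where
$$A_r=\sum_{l<L}\frac{(4t)^r(t\delta^2)^l}{(2r)!\,l!}\sum_vw_vv^{2r+2l}.$$
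The polynomials $A_r(t,\delta)$ have no term linear in $t$. Solve the Vandermonde system $\sum_{i<L}C_i\,i^r/r!=-A_r$ for $r<L$, and set $C_L=0$. The polynomials $C_i(t,\delta)$ also have no term linear in $t$. Since an $L$th difference with step $\delta^2$ is $O(\delta^{2L})$,
$$\sum_{i=0}^L\Big[(-1)^i\binom Lie^{t^2/2}+\kappa C_ie^{t^2/4}\Big]e^{t(1+i\delta^2)z^2}+\kappa e^{t^2/4}\sum_vw_ve^{t(z+v\delta)^2}=O(\delta^{2L}).$$
The left side vanishes exactly at $t=0$.

Each bracket is the Laplace transform of a multiple of the $N(0,1)$ density, plus $\kappa$ times a polynomial multiple of the $N(0,1/2)$ density. For small fixed $\kappa>0$, this function has constant sign $(-1)^i$. Its first moment is zero.

The display therefore has $k$ positive and $k$ negative terms, with equal total masses. After normalization they define two models with admissible centered noises. The prompt $u=z+2\delta$ has mass $\gtrsim1$ in the first model and is at distance $\gtrsim\delta$ from every prompt of the second. So $\mathcal W\gtrsim\delta$, and Lemma 4 with $N=2L$ gives the bound $n^{-1/(8k-20)}$. ∎

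## C PROOF FOR THE TRANSFORM ESTIMATION RATE

Let $\mathcal A'$ consist of the intersections of three cells and a box. This class is contained in a family definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries, 1986). It therefore has finite VC dimension (Laskowski, 1992). Write $\mathbb P_n$ for the empirical measure. For every square-integrable $U(X,Y)$,
$$\mathbb E\sup_{A\in\mathcal A'}|(\mathbb P_n-\mathbb P)(U\mathbf 1_A)|\lesssim\|U\|_{L^2}\,n^{-1/2}\tag{12}$$
by van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). This applies to $U=e^{tY}$, uniformly over $|t|\le R$.

On each cell of any $G'$, the function $m_{G'}(t,\cdot)$ agrees with a smooth function whose derivatives near $\mathcal X$ are bounded uniformly in $G'$ and $t$. Multiply that function by a fixed cutoff and expand it in a Fourier series on a large cube. The coefficient of index $\nu\in\mathbb Z^d$ is $O((1+|\nu|)^{-d-1})$, uniformly in $G'$ and $t$. Applying (12) to each Fourier mode and summing gives
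$$\mathbb E\sup_{G',\,t,\,A\in\mathcal A}|(\mathbb P_n-\mathbb P)(m_{G'}\mathbf 1_A)|\lesssim n^{-1/2}.$$

Hence $\Delta_n=\sup_{G'}|L_n(G')-D(G',G)|$ has expectation $O(n^{-1/2})$. By the definition of the estimator, $D(\widehat G_n,G)\le2\Delta_n+n^{-1/2}$. This proves Theorem 1. ∎

## D PROOFS FOR AUXILIARY RESULTS

We prove Proposition 1.

**(T1) for single neurons.** If two neurons differ by a constant, their slopes are parallel, and $\sigma'(z)=c\,\sigma'(cz+e)$ for some $c\ne0$ and $e$. For sigmoid and tanh, $\sigma'$ is positive with a unique maximum. For GELU, SiLU and softplus, $\sigma'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Either property forces $c=1$ and $e=0$.

**(a)** An algebraic equation for $\sigma'$ violates (T2). Conversely, take a relation that violates (T2). Restrict it to a line parallel to $a$ on which some coefficient is nonzero. The real or imaginary part of the result is an algebraic equation for $\sigma'$.

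**(b)** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, so that $\sigma=z\Phi$ and $\sigma'=\Phi+z\phi$. Let $\mathbb F$ be the field generated over $\mathbb C$ by $z$ and all $e^{\beta z}$.

Exponentials of polynomials with non-constant differences are linearly independent over the polynomials. Hence $\phi$ is transcendental over $\mathbb F$. By Liouville's theorem $\Phi$ is not elementary, so it is transcendental over $\mathbb F(\phi)$. Thus $\sigma$ and $\sigma'$ are algebraically independent over $\mathbb F$, and the functions $z^pe^{\beta z}\sigma^i\sigma'^j$ are linearly independent. This settles the single neuron.

For a block, extend $z_l=a_l^\top x+b_l$ to a system of affine coordinates. The entries of $\nabla\Psi(u)$ are $c_l\sigma'(z_l)$ and $\sigma(z_l)$. Products of linearly independent functions of separate variables are linearly independent, which gives (T2).

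If two blocks differ by a constant, their Hessians $\sum_lc_l(2-z_l^2)\phi(z_l)a_la_l^\top$ agree. By the independence of exponentials, their neurons agree up to order and sign, with the same $c_l$. Since $\sigma(z)-\sigma(-z)=z$, the difference of the blocks is $\sum c_lz_l$, summed over the neurons with opposite signs. This is constant only if there are no such neurons, which gives (T1).

**(c)** Suppose that $\sum_{i\le N}E_i\,\sigma'(a^\top x+b)^i=0$ with $E_N\ne0$. Then $N\ge1$, and the identity continues meromorphically to $\mathbb C^d$. The function $\sigma'$ has poles along a progression $z_0+2\pi i\mathbb Z$. Fix $x_0$ with $a^\top x_0+b=z_0$. Then $E_N=\sum_\beta p_\beta(x)e^{\beta^\top x}$ vanishes at all points
$$x_0+y+2\pi i\,l\,a/|a|^2,\qquad y\in a^\perp,\quad l\in\mathbb Z.$$
By assumption, distinct $\beta\in B+B$ induce distinct characters of the group $a^\perp\times\mathbb Z$. Distinct characters are linearly independent over the polynomials. So every $p_\beta$ vanishes on this Zariski-dense set. Hence $E_N=0$, a contradiction.

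**(d)** We use the accumulation of poles, an idea from Fefferman (1994). Suppose that $\sum_{i\le N}E_i\tanh'(u)^i=0$ with $E_N\ne0$ and $N\ge1$. Restrict to a real line on which $u$ is non-constant and $E_N\ne0$. On this line, $u$ and all the $E_i$ extend meromorphically to $\mathbb C$.

Write $u(\zeta)=c_0+\sum_lc_l\tanh(\alpha_l\zeta+b_l)$, with $c_l\ne0$, $\alpha_l>0$ and distinct pairs $(\alpha_l,b_l)$. If $\alpha_l$ is maximal, no other term has a pole at $\zeta_0=(i\pi/2-b_l)/\alpha_l$. So $u$ has a pole at $\zeta_0$, and it takes every large value in each neighborhood of $\zeta_0$.

The poles of $\tanh'(u)$ therefore accumulate at $\zeta_0$. Those close enough to $\zeta_0$ are zeros of $E_N$, which is impossible for a nonzero meromorphic function. This proves (T2).

For (T1), suppose that $\tanh u'=\tanh u+c$. In every small punctured neighborhood of $\zeta_0$, $\tanh u$ takes all values other than $\pm1$, while $\tanh u'$ omits $\pm1$. Hence $\{1-c,-1-c\}\subset\{1,-1\}$. This forces $c=0$, and so $u=u'$. ∎
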